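# The Price of Rao–Blackwellization in Weighted-Tempered Gibbs Samplers for Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted-tempered Gibbs sampler (wTGS) and Truong's variable-complexity version (VC-wTGS) estimate a posterior inclusion probability (PIP) by averaging conditional PIPs in place of inclusion indicators. This Rao–Blackwellization is meant to reduce variance. We show that it can increase the variance, and we determine by how much. If the PIP equals $p$, the worst-case ratio of the two asymptotic variances, in the limit of large models, is exactly
$$\Lambda(p)=\frac{z^2}{z^2-1},\qquad z=\frac{1+\sqrt{9-8p}}{2}.$$
This ratio tends to $4/3$ as $p\to0$, is the golden ratio at $p=1/2$, and grows like $1/(4(1-p))$ as $p\to1$. For models of any size, the ratio is at most $4\Lambda(p)$. A loss of order $\sqrt N$ already occurs in linear regression with three covariates and $N$ observations. We also show that, within a natural family of corrections based on the conditional PIP, only constant multiples of one control variate can be safe for all posteriors.

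## 1 Introduction

Markov chain Monte Carlo (MCMC) is the standard tool for computing PIPs in Bayesian variable selection. There are two usual ways to estimate the PIP of a covariate from a run. The *frequency estimator* averages its inclusion indicator. The *Rao–Blackwellized estimator* averages the conditional probability of inclusion given all other indicators [1].

For independent samples the second estimator is never worse. For Markov chains this remains true for two-component Gibbs samplers [2]. It also holds when one conditions on the previous state of a reversible chain [3] or of a deterministic-sweep Gibbs sampler [4]. There is no such guarantee in general [2, 5], and the related technique of waste recycling can increase the variance of a Metropolis algorithm [6]. See [7] for a survey.

Zanella and Roberts [8] introduced wTGS, which uses the conditional PIPs of all $P$ covariates to choose a coordinate to flip and then corrects by importance weights. Jankowiak [9] reduced the number of conditional PIPs per iteration to $S$. Truong [10] proposed VC-wTGS, which computes $S$ of them on average, and gave a bound of order $(P/S)^2\log T/T$ for the mean squared error of its Rao–Blackwellized estimator after $T$ iterations. All three works Rao–Blackwellize, since the conditional PIPs are already available. However, a conditional PIP is not a conditional expectation under the wTGS transition, so the positive results above do not apply. To our knowledge, no earlier work proves or disproves that this step reduces the variance of wTGS.

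In this paper we settle that question. Our contributions are as follows.

- We find the exact worst-case variance ratio $\Lambda(p)$ for large models, and we show that it is within a factor of four of the worst case over all posteriors (Theorem 1).
- We show that every correction with a continuous, non-constant dependence on the conditional PIP is harmful for some posterior. The best constant correction, tuned as in Dellaportas and Kontoyiannis [11], always beats the frequency estimator (Theorem 2).
- For linear regression, we prove an $O(\sqrt N)$ bound on the ratio under a mild condition on model size, and we give datasets that attain this order (Theorem 3).

We use the weighting of [10, Theorem 1], without the additive exploration constant of [8, 9]. The posteriors that approach $\Lambda(p)$ are positive distributions on $\{0,1\}^P$; we do not claim that they arise from linear regression. We also do not determine the exact constant for small models.

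## 2 Preliminaries

### 2.1 Mathematical Background

Consider a finite connected graph with symmetric conductances $c(x,x')>0$ on its edges, and put $c(x)=\sum_{x'}c(x,x')$. The random walk $K(x,x')=c(x,x')/c(x)$ is reversible, with stationary law $\varpi\propto c(\cdot)$. If $\varpi(F)=0$, the averages of $F$ along the walk satisfy a central limit theorem with variance
$$\langle F,(\mathrm{Id}+K)(\mathrm{Id}-K)^{-1}F\rangle_\varpi. \tag{1}$$
This holds for any initial state, and aperiodicity is not needed.

A *flow* is an antisymmetric function $J$ on edges, with divergence $\operatorname{div}J(x)=\sum_{x'}J(x,x')$. Summing over unordered edges, define
$$\|J\|^2=\sum_{\{x,x'\}}\frac{J(x,x')^2}{c(x,x')},\qquad \mathcal E(v)=\sum_{\{x,x'\}}c(x,x')(v(x)-v(x'))^2 .$$
Summation by parts gives $\sum_x v(x)\operatorname{div}J(x)=\sum_{\{x,x'\}}J(x,x')(v(x)-v(x'))$.

If $\sum_x\psi(x)=0$, there is a function $u$ whose *gradient flow* $c(x,x')(u(x)-u(x'))$ has divergence $\psi$. The Thomson and Dirichlet principles (see [12, Chapter 2]) give
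$$\sum_x\psi u=\mathcal E(u)=\min_{\operatorname{div}J=\psi}\|J\|^2=\max_v\Big\{2\sum_x\psi v-\mathcal E(v)\Big\}=\max_{\mathcal E(v)>0}\frac{(\sum_x\psi v)^2}{\mathcal E(v)}. \tag{2}$$
The gradient flow attains the minimum.

### 2.2 Problem Set-up

Let $P\ge2$, and let $\pi$ be a strictly positive distribution on $\{0,1\}^P$, called the posterior. We identify $\gamma$ with its set of included covariates and write $|\gamma|$ for their number.

The main example is the regression model of [9, 10]. It has data $X\in\mathbb R^{N\times P}$ and $Y\in\mathbb R^N$, prior inclusion probability $h$, prior precision $\tau$, and noise hyperparameters $\nu_0,\lambda_0$. By [10, Appendix D],
$$\pi(\gamma)\propto\Big(\frac{h\sqrt\tau}{1-h}\Big)^{|\gamma|}\det(X_\gamma^TX_\gamma+\tau \mathrm{Id})^{-1/2}\,S_\gamma^{-(N+\nu_0)/2}, \tag{3}$$
where $S_\gamma=Y^TY-Y^TX_\gamma(X_\gamma^TX_\gamma+\tau\mathrm{Id})^{-1}X_\gamma^TY+\nu_0\lambda_0$. This form is used only in Section 4.

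Fix a covariate $i$ and define
$$p=\pi(\gamma_i=1),\quad q=1-p,\qquad g=\pi(\gamma_i=1\mid\gamma_{-i}),\quad b=1-g,\quad r=\frac gb,\quad y=\frac pr .$$
Thus $g$ is the conditional PIP and $r$ is the conditional odds. We measure model size by
$$\varepsilon=\max_{\alpha\in\{0,1\}}\mathbb E_\pi\Big[\frac1{1+|\gamma_{-i}|}\,\Big|\,\gamma_i=\alpha\Big]\in(0,1).$$
"Large models" means $\varepsilon\to0$.

Finally, let $z\in(1,2)$ and $\Lambda=\Lambda(p)$ be as in the abstract. Then
$$q=\frac{z(z-1)}2,\qquad p=\frac{(2-z)(z+1)}2,\qquad \Lambda q^2=\frac{z^3q}{2(z+1)}. \tag{4}$$

## 3 Main Results

### 3.1 Introduction to VC-wTGS

Let $\gamma^j$ be $\gamma$ with coordinate $j$ flipped. Put
$$a_j(\gamma)=\begin{cases}1,&\gamma_j=1,\\ \pi(\gamma^j)/\pi(\gamma),&\gamma_j=0,\end{cases}\qquad \phi(\gamma)=\sum_{j=1}^Pa_j(\gamma).$$
This $\phi$ is twice the one in [10], which does not affect the sampler.

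**Algorithm 1 (VC-wTGS [10]).** For $k=1,\dots,T$:

1. Declare the iteration *active* with probability $S/P$, independently of the past. The first iteration is always active.
2. If it is active, flip coordinate $j$ with probability $a_j/\phi$, and give the new state $\gamma^{(k)}$ weight $1/\phi(\gamma^{(k)})$.
3. Otherwise keep the current state and give it weight zero.

Normalize the weights to $\rho^{(1)},\dots,\rho^{(T)}$, and estimate $\pi(f)$ by $E_T(f)=\sum_k\rho^{(k)}f(\gamma^{(k)})$.

The case $S=P$ is wTGS. The active iterations perform the random walk on the hypercube in which *the conductance of an edge is the posterior mass of its larger model*. In particular,
$$c(\gamma)=\pi(\gamma)\phi(\gamma),\qquad Z:=\sum_\gamma c(\gamma)=2\,\mathbb E_\pi|\gamma|.$$
We write $s=a_i/\phi$ for the probability of flipping coordinate $i$, and $t=1-s>0$.

### 3.2 Estimators Based on the Conditional PIP

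Every function of $(\gamma_i,g)$ whose conditional mean given $\gamma_{-i}$ equals $g$ has the form
$$f_\xi=\gamma_i+\xi(g)D,\qquad D=(1-\gamma_i)r-\gamma_i. \tag{5}$$
We call $\xi$ the *correction*. The choice $\xi=0$ gives the frequency estimator $E_T(\gamma_i)$. The choice $\xi(g)=1-g$ gives the Rao–Blackwellized estimator $E_T(g)$.

We also consider a constant correction estimated from the run:
$$\hat p_\star=E_T(\gamma_i)+\hat\theta\,E_T(D),\qquad \hat\theta=\frac{E_T\big(t\,|\gamma_i-E_T(\gamma_i)|\big)}{E_T(t\,|D|)}. \tag{6}$$
Since $D/\phi=K\gamma_i-\gamma_i$, this is the control-variate method of [11], adapted to weighted samples. It needs no conditional PIPs beyond those computed by Algorithm 1.

### 3.3 Theoretical Bounds for Algorithm 1

For a function $f$, put $F=(f-\pi(f))/\phi$ and $\psi_f(\gamma)=\pi(\gamma)(f(\gamma)-\pi(f))$. Let $R(f)$ be the value of (2) for $\psi=\psi_f$, and define
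$$I(f)=\sum_\gamma c(\gamma)F(\gamma)^2=\sum_\gamma\frac{\psi_f(\gamma)^2}{c(\gamma)},\qquad V(f)=2R(f)-I(f).$$
The first lemma is routine. Related representations appear in [8, 13].

**Lemma 1.** *As $T\to\infty$, $\sqrt T(E_T(f)-\pi(f))$ converges in law to $\mathcal N(0,\sigma^2(f))$, where*
$$\sigma^2(f)=\frac PS\,Z\,V(f)=\lim_{T\to\infty}T\,\mathbb E\big[(E_T(f)-\pi(f))^2\big].$$
*Moreover,*
$$V(f)\ge\frac12\sum_{\{x,x'\}}c(x,x')\big(F(x)+F(x')\big)^2. \tag{7}$$

*Proof.* The number $M$ of active iterations is independent of the walk, and $M/T\to S/P$. The error $E_T(f)-\pi(f)$ is the average of $F$ over the active states divided by the average of $1/\phi$. The denominator tends to $1/Z$.

The function $u$ in (2) solves $(\mathrm{Id}-K)u=F$. Hence (1) equals $2\langle F,u\rangle_\varpi-\langle F,F\rangle_\varpi=V(f)/Z$, which gives the limit law.

The denominator is bounded below. Given $M$, the numerator has fourth moment $O(M^{-2})$, and $\mathbb E[M^{-2}]=O(T^{-2})$. So second moments converge as well.

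Finally, $(1+\lambda)/(1-\lambda)\ge(1+\lambda)/2$ for $\lambda\in[-1,1)$. Thus $V(f)\ge\frac Z2\langle F,(\mathrm{Id}+K)F\rangle_\varpi$, which is (7). ∎

Ratios of asymptotic variances are therefore ratios of values of $V$, and they do not depend on $S$.

Call $\{\gamma_i=1\}$ the *upper face* and $\{\gamma_i=0\}$ the *lower face*. Edges within a face are *horizontal*. Each value $\omega$ of $\gamma_{-i}$ gives a *vertical* edge between a lower state $\omega_0$ and an upper state $\omega_1$, of conductance $\pi(\omega_1)$.

Write $s_\alpha=s(\omega_\alpha)$ and $t_\alpha=t(\omega_\alpha)$. Let $\tilde{\mathbb E}$ be expectation over $\omega$ under $\pi(\cdot\mid\gamma_i=1)$. For any function $\chi$ of $\omega$, we have $\tilde{\mathbb E}[y\chi]=q\,\mathbb E_\pi[\chi\mid\gamma_i=0]$. Also,
$$s_1\le\frac1{1+|\omega|},\qquad s_0b\le\frac{r}{(r+|\omega|)(1+r)}\le\frac1{1+|\omega|}.$$
It follows that
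$$\tilde{\mathbb E}y=q,\qquad \tilde{\mathbb E}s_1\le\varepsilon,\qquad \tilde{\mathbb E}[s_0by]\le q\varepsilon. \tag{8}$$

The next lemma reduces the comparison of estimators to inequalities on a single vertical edge.

**Lemma 2.** *There are a number $H\ge0$ and functions $d,\delta_0,\delta_1$ of $\omega$ such that*
$$\tilde{\mathbb E}d=q,\qquad t_1(\delta_1-q)=d-q,\qquad t_0(\delta_0-y)=d-y, \tag{9}$$
*and, for every correction $\xi$,*
$$V(f_\xi)\le H+p\,\tilde{\mathbb E}\big[t_0(\delta_0-\xi(g))^2+t_1(\delta_1-\xi(g))^2\big]. \tag{10}$$
*Equality holds in (10) when $\xi$ is constant. In addition,*
$$V(\gamma_i)\ge(1-\varepsilon)pq^2>0. \tag{11}$$

*Proof.* For a flow $J$, put
$$\mathcal V_x(J)=\sum_{x'}\frac{J(x,x')^2}{c(x,x')}-\frac{(\operatorname{div}J(x))^2}{c(x)}.$$
By (2), $V(f)\le\sum_x\mathcal V_x(J)$ whenever $\operatorname{div}J=\psi_f$, with equality for the gradient flow.

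At a state $x$, let $c_v$ and $J_v$ be the vertical conductance and outflow. Let $c_h$ and $J_h$ be the total horizontal conductance and outflow. Since $t(x)=c_h/(c_v+c_h)$,
$$\mathcal V_x(J)=\Big[\sum_{\text{horizontal}}\frac{J(x,x')^2}{c(x,x')}-\frac{J_h^2}{c_h}\Big]+c_v\,t(x)\Big(\frac{J_v}{c_v}-\frac{J_h}{c_h}\Big)^2. \tag{12}$$
The bracket is nonnegative by Cauchy–Schwarz.

Now let $J$ be the gradient flow for $f=\gamma_i$, with potential $u$. Let $H$ be the sum of the brackets, and put $d=u(\omega_1)-u(\omega_0)$. Let $\delta_1$ be the value of $J_v/c_v-J_h/c_h$ at $\omega_1$, and let $-\delta_0$ be its value at $\omega_0$.

The total flow out of the upper face is $pq$, so $\tilde{\mathbb E}d=q$. At every state,
$$t\Big(\frac{J_v}{c_v}-\frac{J_h}{c_h}\Big)=\frac{J_v-s\operatorname{div}J}{c_v}.$$
The divergence is $qc_v$ at $\omega_1$ and $-yc_v$ at $\omega_0$. Hence $t_1\delta_1=d-s_1q$ and $t_0\delta_0=d-s_0y$, which proves (9).

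Subtract from $J$ a downward flow $\pi(\omega_1)\xi(g)$ on each vertical edge. The new flow has divergence $\psi_{f_\xi}$. In (12) the brackets are unchanged and each $\delta_\alpha$ becomes $\delta_\alpha-\xi(g)$. This proves (10). If $\xi$ is constant, the new flow is the gradient flow of $u-\xi\gamma_i$, so equality holds.

By (9), $\tilde{\mathbb E}[t_1\delta_1]=q\,\tilde{\mathbb E}t_1$. Cauchy–Schwarz and (8) give $\tilde{\mathbb E}[t_1\delta_1^2]\ge q^2\tilde{\mathbb E}t_1\ge q^2(1-\varepsilon)$, which proves (11). ∎

Applying Lemma 2 with $\xi=0$ and $\xi=b$, we obtain, for every $\lambda\ge1$,
$$V(g)-\lambda V(\gamma_i)\le p\,\tilde{\mathbb E}\Phi_\lambda,\qquad \Phi_\lambda:=\sum_{\alpha=0,1}t_\alpha\big[(\delta_\alpha-b)^2-\lambda\delta_\alpha^2\big]. \tag{13}$$

**Lemma 3.** *For every posterior, $V(g)\le\dfrac{1+5\varepsilon}{1-\varepsilon}\,\Lambda\,V(\gamma_i)$.*

*Proof.* Let $\mu=z^2/(2(z+1))$. By (4), $(z^2-1)\mu=zq$ and $\mu p=z^2(2-z)/4$. Since $\Lambda-1=1/(z^2-1)$, maximizing over $\delta$ gives
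$$(\delta-b)^2-\Lambda\delta^2+2\mu\delta\le G:=(z^2-1)(\mu-b)^2+b^2=\mu zq+z^2b(b+1-z). \tag{14}$$

Put $\Delta=z^2(b/g)(b-z/2)^2\ge0$. The identity $(1-b)(b+1-z)+(b-z/2)^2=(2-z)^2/4$ shows that
$$G+\Delta=\mu\big(zq+(2-z)y\big),\qquad\text{and so}\qquad \tilde{\mathbb E}[G+\Delta]=2\mu q. \tag{15}$$

By (8) and (9), $\tilde{\mathbb E}[t_1\delta_1]=\tilde{\mathbb E}[t_1q]$ and $\tilde{\mathbb E}[t_0\delta_0]=\tilde{\mathbb E}[t_0y]$. Using (14), then (15), and then $G,\Delta\ge0$, we get
$$\begin{aligned}
\tilde{\mathbb E}\Phi_\Lambda&\le\tilde{\mathbb E}\big[t_1(G-2\mu q)+t_0(G-2\mu y)\big]\\
&=\tilde{\mathbb E}\big[s_1(2\mu q-G)+s_0(2\mu y-G)-2\Delta\big]\\
&\le2\mu q\,\tilde{\mathbb E}s_1+\tilde{\mathbb E}\big[s_0(2\mu y-G-2\Delta)\big].
\end{aligned}$$

By (15) again,
$$2\mu y-G-2\Delta\le\mu zy-\Delta=z^2\frac bg\,(zb-b^2-q).$$
Since $z\le2$, (4) gives $z-1\le\sqrt q$. Therefore
$$zb-b^2-q\le b(z-2\sqrt q)\le b(1-\sqrt q)\le bp,$$
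and hence $2\mu y-G-2\Delta\le z^2by$. From (8) and (4),
$$\tilde{\mathbb E}\Phi_\Lambda\le(2\mu+z^2)q\varepsilon=\frac{2(z+2)}z\,\varepsilon\Lambda q^2\le6\varepsilon\Lambda q^2.$$
Now (13) and (11) give $V(g)\le\big(1+\frac{6\varepsilon}{1-\varepsilon}\big)\Lambda V(\gamma_i)$. ∎

Lemma 3 deteriorates as $\varepsilon\to1$, that is, when the other covariates are rarely included. The following bound covers that case. Its proof is in Appendix A.

**Lemma 4.** *For every posterior, $V(g)\le(2+1/q)\,V(\gamma_i)$.*

For lower bounds, we show that two-point laws for $(g,d)$ satisfying $\tilde{\mathbb E}y=\tilde{\mathbb E}d=q$ can be realized in the limit. The construction is in Appendix B.

**Lemma 5.** *Let $p\in(0,1)$, and let $\xi$ be continuous on $[0,1]$. For $k\in\{A,B\}$, let $w_k>0$, $g_k\in(0,1]$, $d_k\in\mathbb R$ and $y_k=p(1-g_k)/g_k$. Assume that*
$$\sum_kw_k=1,\qquad\sum_kw_ky_k=\sum_kw_kd_k=q,\qquad d_A\ge\max(q,y_A).$$
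*Then there is a sequence of posteriors, each with $\pi(\gamma_i=1)=p$, along which $\varepsilon\to0$ and*
$$\liminf\frac{V(f_\xi)}{V(\gamma_i)}\ge\frac{\sum_kw_k(d_k-\xi(g_k))^2}{\sum_kw_kd_k^2}. \tag{16}$$

Lemmas 3, 4 and 5 together give the main result.

**Theorem 1.** *Run Algorithm 1 with any $S\in(0,P]$.*

*(a) For every posterior with $\pi(\gamma_i=1)=p$,*
$$\frac{\sigma^2(g)}{\sigma^2(\gamma_i)}\le\min\Big\{4,\ \frac{1+5\varepsilon}{1-\varepsilon}\Big\}\,\Lambda(p).$$

*(b) For every $p\in(0,1)$, there is a sequence of posteriors with $\pi(\gamma_i=1)=p$ along which $\varepsilon\to0$ and*
$$\frac{\sigma^2(g)}{\sigma^2(\gamma_i)}\to\Lambda(p).$$

*Proof.* (a) We have
$$2+\frac1q=2+\frac2{z(z-1)}\le4+\frac4{(z+1)(z-1)}=4\Lambda.$$
The claim now follows from Lemmas 1, 3 and 4.

(b) Apply Lemma 5 with $\xi(g)=1-g$ and
$$(w_A,g_A,d_A)=\Big(\frac2{z+1},\,1,\,zq\Big),\qquad(w_B,g_B,d_B)=\Big(\frac{z-1}{z+1},\,1-\frac z2,\,-q\Big).$$
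Here $y_A=0$ and $y_B=z(z+1)/2$, so the hypotheses follow from (4).

The denominator in (16) is $q^2(2z-1)$. Since $q+z/2=z^2/2$, the numerator is
$$\frac{2z^2q^2+(z-1)z^4/4}{z+1}=\frac{z^4(z-1)(2z-1)}{4(z+1)}=\Lambda q^2(2z-1).$$
So the lower limit of the ratio is at least $\Lambda$. By (a), the upper limit is at most $\Lambda$. ∎

**Remark 1.** The proof shows where the loss comes from. Rao–Blackwellization subtracts $b=1-g$ from the potential drop $d$ on every vertical edge. The mean of $d$ is $q>0$, so this often helps. In the extremal posteriors, however, $b$ vanishes where $d$ is positive and exceeds $1/2$ where $d$ is negative. Numerically, $\Lambda(0.5)\approx1.62$, $\Lambda(0.9)\approx3.70$ and $\Lambda(0.99)\approx26.2$.

Partial or smoothly truncated Rao–Blackwellization does not remove the problem, but the estimator (6) does.

**Theorem 2.** *(a) Let $p\in(0,1)$, and let $\xi$ be continuous and non-constant on $[0,1]$. Then $\sigma^2(f_\xi)>\sigma^2(\gamma_i)$ for some posterior with $\pi(\gamma_i=1)=p$.*

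*(b) For every posterior, $\sqrt T(\hat p_\star-p)$ converges in law to $\mathcal N(0,\sigma_\star^2)$, where*
$$\sigma_\star^2=\sigma^2(\gamma_i)-\frac{PZ}S\cdot\frac{\big(\mathbb E_\pi[t\,|\gamma_i-p|]\big)^2}{\mathbb E_\pi[t\,|D|]}<\sigma^2(\gamma_i).$$
*If $\gamma_i$ is independent of $\gamma_{-i}$ under $\pi$, then $\sigma_\star^2=0$.*

*Proof.* (a) There are points $g_A,g_B\in(0,1)$ on opposite sides of $p$ with $\xi(g_A)<\xi(g_B)$, since otherwise $\xi$ would be constant. Then $y_A$ and $y_B$ lie on opposite sides of $q$, so suitable weights $w_A,w_B$ exist.

Put $d_A=q+L/w_A$ and $d_B=q-L/w_B$. In (16), the numerator minus the denominator equals $2L(\xi(g_B)-\xi(g_A))$ plus a term that does not depend on $L$. For large $L$, Lemma 5 applies and this difference is positive.

(b) For a constant correction $\theta$, equality in (10), together with (8) and (9), gives
$$\begin{aligned}
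V(f_\theta)&=V(\gamma_i)-2\theta p\,\tilde{\mathbb E}[t_1q+t_0y]+\theta^2p\,\tilde{\mathbb E}[t_1+t_0]\\
&=V(\gamma_i)-2\theta\,\mathbb E_\pi[t|\gamma_i-p|]+\theta^2\,\mathbb E_\pi[t|D|].
\end{aligned}$$
The minimizer is $\theta_\star=\mathbb E_\pi[t|\gamma_i-p|]/\mathbb E_\pi[t|D|]>0$.

By the ergodic theorem, $\hat\theta\to\theta_\star$ almost surely. Also $\sqrt T\,E_T(D)$ is tight, because $\pi(D)=0$. Hence $\hat p_\star$ has the same limit law as $E_T(f_{\theta_\star})$.

Under independence, $y\equiv q$, so $\theta_\star=q$ and $f_{\theta_\star}\equiv p$. ∎

Theorem 2 compares $\hat p_\star$ with the frequency estimator. It does not assert that $\hat p_\star$ beats the Rao–Blackwellized estimator on every posterior.

## 4 Linear Regression

In this section we show that an unbounded loss occurs within the model (3), and we find its order. The upper bound uses the following lemma, proved in Appendix C.

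**Lemma 6.** *Let $g_{\min}=\min_\gamma g$. For every posterior, $V(g)\le\dfrac{45}{(1-\varepsilon)g_{\min}}V(\gamma_i)$.*

**Theorem 3.** *Consider the posterior (3), with $h,\tau,\nu_0,\lambda_0$ fixed.*

*(a) If $\|X_i\|^2\le N$, then*
$$\frac{\sigma^2(g)}{\sigma^2(\gamma_i)}\le\frac{45\sqrt{1+N/\tau}}{(1-\varepsilon)h}.$$

*(b) There are datasets with $P=3$, $\|X_1\|^2=N$ and a fixed nonsingular Gram matrix $X^TX/N$ for which the following holds. For $i=1$ and fixed $S$, as $N\to\infty$,*
$$\varepsilon\to\tfrac13,\qquad q\asymp N^{-2},\qquad\sigma^2(\gamma_1)\asymp q^2,\qquad\sigma^2(g)\asymp\sqrt N\,q^2.$$

*Proof.* (a) Adding covariate $i$ does not increase $S_\gamma$, which is a minimized ridge objective plus a constant. By the Schur complement formula, it multiplies the determinant in (3) by at most $N+\tau$. Hence
$$r\ge\frac h{1-h}(1+N/\tau)^{-1/2},\qquad\text{so}\qquad \frac1{g_{\min}}\le\frac{\sqrt{1+N/\tau}}h.$$
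Now apply Lemma 6.

(b) In $\mathbb R^3$, let
$$x_1=(1,0,0),\quad x_2=(1,1,0),\quad x_3=(0,\sqrt{10},-\sqrt3),\quad v=(1,1,\sqrt8).$$
For $N\ge4$, take $U\in\mathbb R^{N\times3}$ with orthonormal columns and a unit vector $e$ orthogonal to them. Set
$$X_j=\sqrt N\,Ux_j,\qquad Y=\sqrt{\log N}\,Uv+\sqrt N\,e.$$

Let $\Pi_\gamma$ be the orthogonal projection onto the span of $\{x_j:j\in\gamma\}$. Then $S_\gamma=N+(10-\|\Pi_\gamma v\|^2)\log N+O(1)$, and the determinant in (3) has order $N^{|\gamma|}$. Therefore
$$\frac{\pi(\gamma)}{\pi(\emptyset)}\asymp N^{\ell(\gamma)/2},\qquad\ell(\gamma)=\|\Pi_\gamma v\|^2-|\gamma|.$$
With $\ell_0=(\sqrt{24}-\sqrt{10})^2/13-1<0$, the exponents are as follows.

| $\gamma$ | $\emptyset$ | $1$ | $2$ | $3$ | $12$ | $13$ | $23$ | $123$ |
|---|---|---|---|---|---|---|---|---|
| $\ell(\gamma)$ | $0$ | $0$ | $1$ | $\ell_0$ | $0$ | $\ell_0$ | $3$ | $7$ |

Thus $\pi(\emptyset)\asymp N^{-7/2}$, $q\asymp N^{-2}$, $\varepsilon\to1/3$ and $Z\to6$.

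To bound $R(\gamma_1)$, use the flow with divergence $\psi_{\gamma_1}$ supported on the spanning tree
$$\emptyset-2-23-123,\qquad 3-23,\qquad 1-12-123,\qquad 13-123.$$
The edges $\emptyset-2$, $2-23$, $23-123$ and $3-23$ each carry a flow of the order of the mass of their smaller model. In units of $\pi(\emptyset)$, their contributions to $\|J\|^2$ have orders
$$N^{(0-1)/2},\qquad N^{(2-3)/2},\qquad N^{(6-7)/2},\qquad N^{(2\ell_0-3)/2}.$$
In the same units, the other three edges carry flows $O(q)$ and have conductances bounded below. Hence $V(\gamma_1)\le2R(\gamma_1)=O(N^{-4})$. With (11), this gives $V(\gamma_1)\asymp q^2$.

For $f=g$, keep only the edge $\emptyset-1$ in (7). On this edge $g$ stays bounded away from $1$, while $p\to1$. The function $F$ has the same sign at both ends, and $\phi(\{1\})\asymp1$. Therefore
$$V(g)\gtrsim\pi(\{1\})\asymp N^{-7/2}\asymp\sqrt N\,q^2.$$
Part (a) gives the matching upper bound. ∎

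**Remark 2.** Both variances in Theorem 3(b) are small in absolute terms. The difference matters for the log posterior odds $\log(p/q)$, and hence for the inclusion Bayes factor. By the delta method, the frequency estimator gives the log odds with bounded asymptotic variance, whereas the Rao–Blackwellized estimator gives asymptotic variance of order $\sqrt N$.

## Appendix A Proof of Lemma 4

Put $\kappa=1+1/q$, $\lambda=1+\kappa$, $a=\kappa q=1+q$ and $e=b-q$. We will use
$$\kappa\ge2,\qquad 1+1/\kappa\le a,\qquad e+g=p,\qquad y-q=e/g.$$

For any real $m$, maximizing over $\delta$ gives
$$(\delta-b)^2-\lambda\delta^2+2m(\delta-q)\le W(m):=\frac{(m-b-a)^2}\kappa+e^2-\lambda q^2.$$
Let $m_0,m_1$ depend on $\omega$, subject to $m_0+m_1=2a+q$. Apply the inequality with $(\delta,m)=(\delta_\alpha,m_\alpha)$, multiply by $t_\alpha$, sum over $\alpha$, and use (9). This yields
$$\Phi_\lambda+2(2a+q)(d-q)-a(y-q)\le t_1W(m_1)+t_0\big[W(m_0)-2m_0(y-q)\big]+(2m_0-a)(y-q). \tag{17}$$
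The left side has mean $\tilde{\mathbb E}\Phi_\lambda$. By (13), it suffices to choose $m_0,m_1$ so that the right side is nonpositive.

**Case $b\le q$.** Here $e^2\le q^2$ and $0\le y\le q$. Take $m_0=a+b$ and $m_1=a+q-b$. Then
$$W(m_1)\le q^2/\kappa-\kappa q^2\le0,\qquad W(m_0)\le-\kappa q^2=-aq.$$
The sum of the last two terms in (17) is affine in $t_0$. At $t_0=0$ it equals $(2m_0-a)(y-q)\le0$. At $t_0=1$ it equals $W(m_0)+a(q-y)\le0$. So the right side of (17) is nonpositive.

**Case $b>q$.** Here $e>0$ and $eg\le p^2/4$. Take $m_0=a/3$ and $m_1=5a/3+q$. Then
$$W(m_1)=\frac{(2a/3-e)^2}\kappa+e^2-\lambda q^2\le\Big(1+\frac1\kappa\Big)e^2\le ae^2\le\frac{ae}{4g}.$$
The last term in (17) is $-ae/(3g)$, so its sum with $t_1W(m_1)$ is nonpositive.

For $\kappa\ge2$ we have $(2\kappa/3+1)^2\le\kappa(1+\kappa)$. Therefore
$$W(m_0)=\frac{\big(q(2\kappa/3+1)+e\big)^2}\kappa+e^2-\lambda q^2\le ae(2q+e).$$
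Finally, $g(2q+e)\le2pq+p^2/4\le4/7<2/3$. Hence $W(m_0)\le2ae/(3g)=2m_0(y-q)$, and the middle term in (17) is nonpositive too. ∎

## Appendix B Proof of Lemma 5

We build a long path that crosses repeatedly between the two faces, through bundles of vertical edges of types $A$ and $B$ in turn. Consecutive bundles are joined by horizontal links of negligible mass and very large conductance.

The quantities $R$, $I$ and $V$ are homogeneous of degree one in the masses, so we leave the masses unnormalized. The construction has three parameters. We let $\zeta\to0$, then $n\to\infty$, then $m\to\infty$. The symbol $o(1)$ refers to the first two limits, and constants in $O(\zeta)$ may depend on $n$ and $m$.

**The posterior.** Besides covariate $i$, take $2m+4$ groups of $n$ covariates, indexed by $-1,0,\dots,2m+2$. The *profile* of a state lists the number of covariates it omits from each group. A *class* consists of all states with a given profile in a given face. Mass assigned to a class is spread uniformly over it.

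Let $\mathbf e_j$ be the $j$-th unit profile, and put $C_j=2\mathbf e_{j-1}+2\mathbf e_j$ for $0\le j\le2m+2$. Assign these masses:

| Profile | Upper face | Lower face |
|---|---|---|
| $C_j$, $j$ odd | $w_A$ | $w_Ay_A/p$ |
| $C_j$, $j$ even, $2\le j\le2m$ | $w_B$ | $w_By_B/p$ |
| $C_0$ | $w_A(d_A-q)/q$ | $0$ |
| $C_{2m+2}$ | $0$ | $w_A(d_A-y_A)/p$ |

For $0\le j\le2m+1$, *cluster* $j$ consists of the five classes with profiles
$$C_j,\qquad\mathbf e_{j-1}+2\mathbf e_j,\qquad2\mathbf e_j,\qquad2\mathbf e_j+\mathbf e_{j+1},\qquad C_{j+1}.$$
They are taken in the upper face if $j$ is even and in the lower face if $j$ is odd. Call the middle three classes *links*. Give each upper link mass $pn^{-1/2}$ and each lower link mass $qn^{-1/2}$. To make the posterior positive, add mass $p\zeta$ to every upper state and $q\zeta$ to every lower state.

Ignoring the link masses and $\zeta$, the sums of $\pi(\gamma)(\gamma_i-p)$ over clusters $0,\dots,2m+1$ are
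$$w_Ad_A,\ -q,\ q,\ \dots,\ -q,\ q,\ -w_Ad_A. \tag{18}$$
These add to zero. So do the contributions of the links and of $\zeta$. Hence the PIP of covariate $i$ is exactly $p$. States in clusters omit at most four of the other covariates, so $\varepsilon=o(1)$.

For $1\le j\le2m+1$, the vertical edges with profile $C_j$ form a *bundle* joining clusters $j-1$ and $j$. It has type $k=A$ for odd $j$ and $k=B$ for even $j$. Its total conductance tends to $w_k$, and its conditional PIP tends to $g_k$.

Between consecutive classes of a cluster, the larger models always belong to a link. Each of them has at least $n-1$ neighbours in the other class. The total conductance between the two classes is therefore at least
$$\min(p,q)\,(n-1)\,n^{-1/2}\to\infty. \tag{19}$$

**Upper bound on $R(\gamma_i)$.** Order the classes of all the clusters along a path, joining consecutive clusters by the bundles. For $\zeta=0$, route $\psi_{\gamma_i}$ along this path, spreading the flow uniformly over the edges between consecutive classes. Permutations within groups act transitively on each class, so the divergence is correct at every state. Each step contributes its squared total flow, divided by its total conductance, to $\|J\|^2$.

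By (19), the horizontal steps contribute $o(1)$. By (18) and $w_Ad_A-q=-w_Bd_B$, a bundle of type $k$ carries downward flow $w_kd_k+o(1)$.

For $\zeta>0$, route the remaining divergence along any spanning tree. This extra flow is $O(\zeta)$, and all conductances are at least $\min(p,q)\zeta$, so its squared norm is $O(\zeta)$. Writing $J$ for the resulting total flow, we obtain
$$R(\gamma_i)\le\|J\|^2\le m\sum_kw_kd_k^2+w_Ad_A^2+o(1). \tag{20}$$

**Lower bound on $R(f_\xi)$.** Choose numbers $v_0=0,v_1,\dots,v_{2m+1}$, one per cluster, so that the upper value minus the lower value across each bundle of type $k$ is $d_k-\xi(g_k)$.

Define $v=v_j$ on cluster $j$ and on its horizontal neighbours, and $v=0$ elsewhere. Two clusters in the same face are at Hamming distance at least four, so $v$ is well defined. The lower class with profile $C_0$ is also at distance at least four from every lower cluster. Hence $v=0$ at both ends of the vertical edges with profile $C_0$. The size of $v$ is bounded independently of $n$ and $\zeta$.

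A horizontal edge either has its larger model in a cluster, in which case $v$ agrees at its ends, or has conductance $O(\zeta)$. The vertical edges outside the bundles and $C_0$ have total conductance $o(1)$. Consequently
$$\mathcal E(v)=\Gamma+o(1),\qquad\Gamma:=m\sum_kw_k(d_k-\xi(g_k))^2+w_A(d_A-\xi(g_A))^2.$$

Subtracting the downward flows $\pi(\omega_1)\xi(g)$ from $J$ gives a flow with divergence $\psi_{f_\xi}$. In the summation by parts against $v$, only the bundles contribute more than $o(1)$. Thus $\sum_x\psi_{f_\xi}(x)v(x)=\Gamma+o(1)$, and (2) gives
$$R(f_\xi)\ge\Gamma-o(1). \tag{21}$$

**The term $I(f_\xi)$.** For a state $x$, let $x^+$ be the upper end of its vertical edge. Then $|\psi_{f_\xi}(x)|\le\pi(x)+\|\xi\|_\infty\pi(x^+)$.

A class in a cluster contributes $(\sum\psi_{f_\xi})^2/\sum c$ to $I(f_\xi)$, with both sums over the class. This is $o(1)$ by (19).

For $x$ outside the clusters, $\pi(x)\le\zeta\le\pi(x^+)/p$ and $c(x)\ge\pi(x^+)$. Such a state contributes at most $(1/p+\|\xi\|_\infty)^2\pi(x^+)$. The sum of $\pi(x^+)$ over these states is $w_A(d_A-q)/q+o(1)$. Hence $I(f_\xi)\le C+o(1)$, where $C$ does not depend on $m$.

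Combining this with (20) and (21),
$$\frac{V(f_\xi)}{V(\gamma_i)}\ge\frac{2m\sum_kw_k(d_k-\xi(g_k))^2-C-o(1)}{2m\sum_kw_kd_k^2+2w_Ad_A^2+o(1)}.$$
Letting $m\to\infty$ along a diagonal sequence proves (16). ∎

## Appendix C Proof of Lemma 6

If $p\le1/2$, Lemma 4 gives a ratio of at most $4$. Assume therefore that $p>1/2$.

We first compare $R(g)$ with $R(\gamma_i)$. Let $v$ be any function, shifted so that $\sum_\omega\pi(\omega_1)v(\omega_1)=0$. Define
$$\tilde v(\omega_1)=v(\omega_1),\qquad\tilde v(\omega_0)=\max\{v(\omega_0),v(\omega_1)\}.$$

Passing from $v$ to $\tilde v$ does not enlarge any vertical difference. On a lower horizontal edge, the squared difference of $\tilde v$ is at most the sum of the squared differences of $v$ on that edge and on the parallel upper edge. The conductance of the lower edge is at most $1/g_{\min}-1$ times that of the upper edge. Hence $\mathcal E(\tilde v)\le\mathcal E(v)/g_{\min}$.

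Using $\pi(\omega_1)b=\pi(\omega_0)g$, we get
$$\begin{aligned}
-\sum_x\psi_g(x)v(x)&=\sum_\omega\pi(\omega_0)\big[g\,v(\omega_1)+b\,v(\omega_0)-q\,v(\omega_0)\big]\\
&\le\sum_\omega\pi(\omega_0)\,(\tilde v-qv)(\omega_0)=-\frac1p\sum_x\psi_{\gamma_i}(x)\,(\tilde v-qv)(x).
\end{aligned}$$
By (2), the last expression is at most
$$\frac{g_{\min}^{-1/2}+q}p\sqrt{R(\gamma_i)\mathcal E(v)}\le3\sqrt{R(\gamma_i)\mathcal E(v)/g_{\min}}.$$
Since $v$ was arbitrary, $R(g)\le9R(\gamma_i)/g_{\min}$.

It remains to bound $R(\gamma_i)$ by $V(\gamma_i)$. For $f=\gamma_i$, the function $F$ has constant sign on each face. So (7) gives
$$2V(\gamma_i)\ge\sum_xt(x)c(x)F(x)^2+\sum_\omega\pi(\omega_1)\big(F(\omega_0)+F(\omega_1)\big)^2.$$
On the other hand,
$$I(\gamma_i)=\sum_xt(x)c(x)F(x)^2+\sum_\omega\pi(\omega_1)\big(F(\omega_0)^2+F(\omega_1)^2\big).$$
We have $F(\omega_0)^2\le2(F(\omega_0)+F(\omega_1))^2+2F(\omega_1)^2$ and $F(\omega_1)=qs_1$. With (8), this gives $I(\gamma_i)\le4V(\gamma_i)+3\varepsilon pq^2$. By (11),
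$$2R(\gamma_i)=V(\gamma_i)+I(\gamma_i)\le\frac{5V(\gamma_i)}{1-\varepsilon}.$$
Therefore $V(g)\le2R(g)\le45\,V(\gamma_i)/\big((1-\varepsilon)g_{\min}\big)$. ∎
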